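\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\newcommand{\dtwo}{\ensuremath{\Delta^p_2}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\ord}{\mathit{ORD}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\nat}{\mathrm{nat}}

\title{Why is forgetting hard to check?\\
Short proofs for doxastic redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A belief revision is redundant if the final state of beliefs is the same
without it. Liberatore proved that checking this is \conp-complete for
lexicographic revisions, even Horn ones, and that it is \conp-hard and in
\dtwo\ for sequences mixing eight revision operators. This article gives
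short, self-contained proofs. A single reduction covers arbitrary and Horn
lexicographic revisions: a fresh variable $y$ is redundant in
$[y, y \wedge F_1, \ldots, y \wedge F_m]$ exactly when
$F_1 \vee \cdots \vee F_m$ is valid. A single recurrence on integer ranks gives
the upper bound for all eight operators, with no translation between them.
Three open cases are also settled. Lexicographic redundancy is \conp-complete
for Krom formulae, and polynomial for any fixed number of Horn formulae from
the flat state. Redundancy is \dtwo-complete when lexicographic and natural
revisions are mixed.
\end{abstract}

\section{Introduction}

A page falls out of a diary. A line is dropped from a log. The loss may be
serious, or it may be none: the other pages and the other lines may tell the
same story.

In iterated belief revision, the diary is a sequence of formulae and the story
is the order of plausibility they produce. Two sequences are equivalent if
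their orders coincide. A revision is redundant if deleting it leaves an
equivalent sequence. Liberatore~\cite{Lib24} analyzed the complexity of these
two problems. After the definitions in Section~\ref{definitions}, his
classification is proved anew:

\begin{itemize}
\item equivalence of lexicographic sequences reduces to a single
unsatisfiability test, in Section~\ref{algorithm};

\item the first revision of a lexicographic sequence is irredundant exactly
when it alone tells two models apart, in Section~\ref{condition};

\item lexicographic equivalence and redundancy are \conp-complete, even for
sequences of at most two formulae, in Section~\ref{general};

\item they remain so for Horn sequences of unbounded length, in
Section~\ref{horn};

\item both problems are \conp-hard and in \dtwo\ for lexicographic, natural,
restrained, very radical, full meet, moderate severe, severe and plain severe
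revisions, alone or mixed, in Section~\ref{mixed}.
\end{itemize}

These lower bounds hold from the flat initial state. These upper bounds hold
from every initial state, given by a formula for each of its classes or by a
lexicographic sequence that produces it.

The closest proofs are the original ones. A sequel~\cite{Lib25a} quotes the
classification and builds on it. The proofs below are simpler in three places.

{\em Horn hardness.} The original reduction packs a CNF formula into one Horn
revision. This takes a copy of every variable, a rewriting of the positive
literals, exclusion clauses, and further revisions that force each copy to be
the opposite of its variable. The case of two formulae has a separate
reduction. Here, each term of a DNF formula becomes a revision of its own. A
term is already Horn, so nothing needs to be encoded. The same lemma gives the
case of two formulae.

{\em Membership in \dtwo.} The original proof imports from another
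article~\cite{Lib21} a translation of all operators into lexicographic
revision, which goes through two auxiliary operators and a restructuring of the
sequence. Here, the rank of a model is computed straight from the definitions.

{\em Hardness for the other operators.} The original proof rests on two
conditions on how consecutive revisions interact. Here, one revision suffices.

Sections~\ref{algorithm} and~\ref{condition} only condense Liberatore's
arguments; their ideas are his. The use of a fresh variable as a guard is
standard and also occurs in his reductions. Integer ranks go back to
Spohn~\cite{Spo88}, and binary search with an \np\ oracle is
classical~\cite{Kre88}. The only external result that the classification needs
is Cook's theorem~\cite{Coo71}: propositional validity is \conp-complete, even
for disjunctions of conjunctions of at most three literals.

The new reduction also covers Krom formulae, a case left open in~\cite{Lib24}.
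Section~\ref{open} answers two more questions from that article. The proof of
the classification does not depend on it.

\section{Definitions}
\label{definitions}

Formulae are propositional, over a finite alphabet $X$. A formula also stands
for its set of models. A {\em doxastic state} is a total preorder $\leq$ on the
models, where smaller means more believed. It is written as the list
$[C_0,\ldots,C_k]$ of its nonempty equivalence classes, the most believed
first. The {\em flat} state has one class.

For a satisfiable formula $A$, let $C_i$ be the first class that meets $A$. The
{\em minimal models} of $A$ are $M = C_i \cap A$.

\begin{definition}
\label{operators}
A revision by $A$ puts a set $G$ of models strictly before all others. It keeps
the order inside $G$ and treats the order outside $G$ as follows.

\begin{center}
\normalfont
\begin{tabular}{lcl}
operator & $G$ & order outside $G$ \\
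\hline
lexicographic   & $A$ & unchanged \\
natural         & $M$ & unchanged \\
restrained      & $M$ & ties broken in favor of $A$ \\
very radical    & $A$ & all classes merged \\
full meet       & $M$ & all classes merged \\
moderate severe & $A$ & $C_0,\ldots,C_i$ merged \\
severe          & $M$ & $C_0,\ldots,C_i$ merged \\
plain severe    & $M$ & $C_0,\ldots,C_{i+1}$ merged (all, if $i=k$)
\end{tabular}
\end{center}
\end{definition}

These are the usual operators~\cite{Spo88,Nay94,Bou96,BM06,Rot09}. The table
restates their definitions by lists of classes~\cite{Lib21,Lib25a,Lib25b}.
Lexicographic and very radical revisions mention neither $M$ nor $i$ and are
defined for every $A$. The others require $A$ to be satisfiable.

The revisions of a sequence are applied from left to right. A lexicographic
sequence is written as the list of its formulae.

\begin{definition}
Two sequences are {\em equivalent} if they turn the initial state into the same
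state. A revision is {\em redundant} in a sequence if its deletion gives an
equivalent sequence.
\end{definition}

Upper bounds for equivalence therefore apply to redundancy, and lower bounds
for redundancy apply to equivalence.

A formula {\em separates} two models if exactly one of them satisfies it. A
lexicographic revision overrides the comparison of the pairs it separates and
leaves the other pairs alone. From the flat state, this gives the following
rule.

\begin{quote}
{\bf Comparison rule.} The last formula of a lexicographic sequence that
separates two models decides between them: the one that satisfies it is
strictly smaller. If no formula separates them, they are tied.
\end{quote}

By this rule, the lexicographic sequence $[C_k,\ldots,C_0]$ turns the flat
state into the state with classes $C_0,\ldots,C_k$, as known
from~\cite{Lib23}. An initial state can thus be replaced by a prefix of the
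sequences. It is assumed flat from now on.

\section{Algorithm for equivalence}
\label{algorithm}

Two models $I$ and $J$ fit in one assignment: $I$ on the alphabet $X$ and $J$
on a disjoint copy $X'$. Let $A'$ be the copy of a formula $A$ over $X'$, and
let $S \cdot A$ be the sequence $S$ followed by $A$. The order of a
lexicographic sequence is expressed by a formula:
\[
\ord([\,]) = \true, \qquad
\ord(S \cdot A) =
(A' \rightarrow A) \wedge \bigl((A \rightarrow A') \rightarrow \ord(S)\bigr).
\]

\begin{theorem}
\label{sat}
Two lexicographic sequences $S$ and $R$ are equivalent if and only if the
formula $\neg(\ord(S) \leftrightarrow \ord(R))$ is unsatisfiable.
\end{theorem}

\begin{proof}
The formula $\ord(S \cdot A)$ is true if only $I$ satisfies $A$, false if only
$J$ does, and has the value of $\ord(S)$ otherwise. By induction, $\ord(S)$ is
true exactly when $I \leq J$ in the state produced by $S$. The same holds for
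$R$.
\end{proof}

The algorithm builds this formula, which has linear size, and passes it to a
satisfiability solver.

\section{A condition for redundancy}
\label{condition}

The oldest revision only breaks the ties that all the others leave.

\begin{lemma}
\label{alone}
The first formula of a lexicographic sequence is irredundant if and only if it
separates two models that no later formula separates.
\end{lemma}

\begin{proof}
By the comparison rule, its deletion turns every such pair from strictly
ordered into tied, and affects no other pair.
\end{proof}

In other words, the first formula is redundant when its truth value is a
function of the truth values of the others. This is a form of propositional
definability~\cite{LM98}.

\section{Complexity}
\label{general}

All lower bounds for lexicographic revisions follow from one lemma.

\begin{lemma}
\label{cover}
Let $y$ be a variable not occurring in the formulae $F_1,\ldots,F_m$. The first
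revision of the lexicographic sequence
\[
[\,y,\ y \wedge F_1,\ \ldots,\ y \wedge F_m\,]
\]
is redundant if and only if $F_1 \vee \cdots \vee F_m$ is valid.
\end{lemma}

\begin{proof}
A pair separated by $y$ consists of a model $I$ of $y$ and a model $J$ of
$\neg y$. Since $J$ falsifies $y \wedge F_j$, this formula separates the pair
exactly when $I \models F_j$. By Lemma~\ref{alone}, the first revision is
irredundant exactly when some model of $y$ falsifies every $F_j$. Since $y$
occurs in no $F_j$, this means that $F_1 \vee \cdots \vee F_m$ is not valid.
\end{proof}

\begin{theorem}
\label{complete}
Equivalence and redundancy of lexicographic sequences are \conp-complete, even
for sequences of at most two formulae.
\end{theorem}

\begin{proof}
Theorem~\ref{sat} gives membership for every length. Lemma~\ref{cover} with
$m=1$ reduces validity to redundancy in a sequence of two formulae.
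\end{proof}

\section{Horn sequences}
\label{horn}

A conjunction of clauses is {\em Horn} if each clause has at most one positive
literal, and {\em Krom} if each has at most two literals. A conjunction of
literals is both.

\begin{theorem}
\label{horn-complete}
Equivalence and redundancy of lexicographic sequences are \conp-complete for
Horn formulae and for Krom formulae. Hardness holds even if every formula is a
conjunction of at most four literals.
\end{theorem}

\begin{proof}
Theorem~\ref{sat} gives membership. For hardness, apply Lemma~\ref{cover} to a
disjunction $F_1 \vee \cdots \vee F_m$ of conjunctions of at most three
literals.
\end{proof}

\section{Homogeneous or heterogeneous sequences}
\label{mixed}

The other operators may treat a model according to where other models lie. Yet,
all they need to know about them is the position of two classes, $C_i$ and
$C_{i+1}$. These are two numbers, and an \np\ oracle finds them. The class
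\dtwo\ is polynomial time with such an oracle.

\begin{theorem}
\label{mixed-membership}
Equivalence and redundancy are in \dtwo\ for sequences that mix the operators
of Definition~\ref{operators} in any way.
\end{theorem}

\begin{proof}
A {\em rank} for a state is a function $r$ from models to nonnegative integers
such that $I \leq J$ exactly when $r(I) \leq r(J)$. Its values need not be
consecutive.

Let $r$ be a rank with values below $N$, and consider a revision by $A$. If the
operator mentions $M$ or $i$, let $a$ be the least value of $r$ on $A$. Let $b$
be the least value of $r$ above $a$, or $a$ itself if there is none. Then $a$
is the rank of $C_i$, and $b$ is the rank of $C_{i+1}$ if this class exists.
The set $M$ consists of the models of $A$ of rank $a$. Define
\[
r'(I) =
\begin{cases}
r(I)     & \text{if } I \in G, \\
N + h(I) & \text{otherwise,}
\end{cases}
\]
where $h$ expresses the last column of Definition~\ref{operators}:

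\begin{center}
\begin{tabular}{ll}
order outside $G$ & $h(I)$ \\
\hline
unchanged                   & $r(I)$ \\
ties broken in favor of $A$ & $2r(I)$ if $I \models A$, else $2r(I)+1$ \\
all classes merged          & $0$ \\
$C_0,\ldots,C_i$ merged     & $\max(r(I),a)$ \\
$C_0,\ldots,C_{i+1}$ merged & $\max(r(I),b)$
\end{tabular}
\end{center}

The function $r'$ puts $G$ first, keeps the order inside it and sorts the rest
as prescribed. It is therefore a rank for the revised state. Its values are
below $3N$.

Start from $r_0=0$, and obtain $r_{t+1}$ from $r_t$ in this way with $N=3^t$.
Then $r_t$ is a rank for the state after $t$ revisions, and its values have
$O(t)$ bits. The value $r'(I)$ is computed from $r(I)$, the truth value of $A$
in $I$, and the numbers $N$, $a$ and $b$. Hence, given the numbers $a$ and $b$
of the first $t$ revisions, one pass along the sequence computes $r_t(I)$ in
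polynomial time.

With these numbers as part of the input, the question ``does a given formula
have a model $I$ with $l \leq r_t(I) \leq u$?'' is in \np. Binary search on $u$
finds the next $a$ by $O(t+1)$ such questions, with the formula $A$ and $l=0$.
It finds the next $b$ in the same way, with the formula $\true$ and $l=a+1$.

Compute these numbers from left to right for both sequences, and let $r$ and
$s$ be the two final ranks. The sequences are not equivalent exactly when, for
some models $I$ and $J$, one of $r(I) \leq r(J)$ and $s(I) \leq s(J)$ holds and
the other does not. This is one more \np\ question.
\end{proof}

The lower bound needs no distinction between the operators, since they all
agree on the flat state.

\begin{theorem}
\label{mixed-hard}
Equivalence and redundancy are \conp-hard for sequences over any nonempty set
of the operators of Definition~\ref{operators}.
\end{theorem}

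\begin{proof}
Given a formula $F$ and a fresh variable $y$, the formula $A = y \vee F$ is
satisfiable. In the flat state $M=A$, so every operator produces the classes
$A$ and $\neg A$, the second omitted if empty. The only revision of the
sequence $[A]$ is redundant exactly when this state is flat. This happens
exactly when $A$ is valid, that is, when $F$ is valid.
\end{proof}

The same holds for every fixed positive length, since further revisions by
$\true$ do not change a state of at most two classes. This ends the proof of
the classification.

\section{Two open cases}
\label{open}

The sequences in Theorem~\ref{horn-complete} are long. They have to be, unless
$\mathrm{P}=\np$. Polynomiality was known for the redundancy of the first of
two Horn revisions~\cite{Lib25a}.

\begin{theorem}
For every fixed $k$, equivalence and redundancy from the flat state are
decidable in polynomial time for lexicographic sequences with at most $k$
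formulae in total, all Horn.
\end{theorem}

\begin{proof}
Call the vector of truth values that a model gives to these formulae its
{\em pattern}. By the comparison rule, the order of two models depends only on
their patterns. It suffices to list the vectors that are patterns and to
compare the sequences on the at most $4^k$ pairs of them.

A vector is a pattern exactly when one clause can be chosen from each formula
it marks false, so that the negations of the chosen clauses are jointly
satisfiable with the formulae it marks true. A negated clause is a conjunction
of literals. Each choice is therefore a Horn satisfiability test, which takes
linear time~\cite{DG84}. On an input of size $n$, there are at most $2^k$
vectors and at most $n^k$ choices for each.
\end{proof}

For heterogeneous sequences, the lower bound was raised from \conp\ to
$\mathrm{D}^p$ in~\cite{Lib25a}. It can be raised to match the upper bound.
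Using lexicographic revisions to select a greatest model is borrowed from the
hardness proof for inference~\cite{Lib21}.

\begin{theorem}
Equivalence and redundancy are \dtwo-complete for sequences over any set of the
operators of Definition~\ref{operators} that includes lexicographic and natural
revision.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{mixed-membership}. Read the models over
$x_1,\ldots,x_n$ as binary numbers, with $x_1$ the most significant bit.
Krentel~\cite{Kre88} proved it \dtwo-complete to decide whether a formula $F$
has a greatest model and this model satisfies $x_n$. The formula can be assumed
satisfiable, since adding the all-false assignment to its models does not
change the answer. Let $K$ be its greatest model. Consider the following
sequence of lexicographic and natural revisions:
\[
[\,\lex(x_n),\ \ldots,\ \lex(x_1),\ \lex(F),\ \nat(x_n)\,].
\]
By the comparison rule, the first class before the last revision is $\{K\}$. If
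$K \models x_n$, the natural revision has $M=\{K\}$ and changes nothing.
Otherwise, it puts other models before $K$. It is therefore redundant exactly
when $K \models x_n$.
\end{proof}

\section{Conclusions}

Forgetting is hard to check because later revisions may cover an old one piece
by piece. Each piece may be as simple as a conjunction of four literals.
Whether the pieces cover the whole is propositional validity. This explains why
the Horn and Krom restrictions do not help on long lexicographic sequences. On
the other side, none of the eight operators takes the problem beyond \dtwo,
because each updates the rank of a model from that model and two shared
numbers.

Some questions are not answered here. The \dtwo-hardness proof uses two
operators, and does not give the exact complexity of each non-lexicographic
operator alone. The algorithm for short Horn sequences has an exponent that
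grows with their length, and this may or may not be necessary. Finding a
shortest equivalent sequence, also proposed in~\cite{Lib24}, is a further step
beyond deleting one revision.

\end{document}
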